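\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\Ha}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\bigO}{\mathcal O}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{Stationary Dyson Brownian motion at a Painlev\'e II point,\\ and the extended Painlev\'e II kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stationary Dyson Brownian motion with $\beta=2$ in a confining real analytic potential whose only singular point is an interior quadratic zero of the equilibrium density. We prove that near this point, on the space scale $n^{-1/3}$ and the time scale $n^{1/3}$, it converges to a universal determinantal Markov process. The correlation kernel of the limit is a multi-time extension of the Painlev\'e II kernel of Bleher and Its. It is built from the operator $-d^2/du^2-(4u^2+\sigma)^2$, with $+\infty$ joined to $-\infty$, of which the Painlev\'e II kernel is shown to be a spectral projection. The limiting infinite particle system has a positive spectral gap, which we identify. We also find the leading asymptotics of the relaxation time of the eigenvalues of the Gross--Witten--Wadia model in its critical window.
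\end{abstract}

\section{Introduction and statement of results}

Dyson Brownian motion with $\beta=2$ in a potential $V_n$ is the system
\begin{equation}\label{DBM}
 dx_j=\frac{dB_j}{\sqrt n}+\frac1n\sum_{k\ne j}\frac{dt}{x_j-x_k}-\frac12V_n'(x_j)\,dt,\qquad j=1,\dots,n,
\end{equation}
driven by independent Brownian motions $B_j$. It is reversible with respect to the eigenvalue density of the one-matrix model,
\begin{equation}\label{OPE}
 \frac1{Z_n}\prod_{j<k}(x_j-x_k)^2\prod_j e^{-nV_n(x_j)}.
\end{equation}
We always start \eqref{DBM} from \eqref{OPE}. There are then no collisions and no explosion, by the standard criteria for symmetric diffusions \cite{FOT}.

In the bulk of the spectrum the local dynamics takes place on the time scale $n^{-1}$, and it is described by the extended sine kernel \cite{Sp,KO}. At a regular edge the time scale is $n^{-1/3}$, and the limit is the Airy line ensemble \cite{HZ,HXX}. A third kind of point occurs when two intervals of the spectrum merge. The statistics there at a fixed time are given by the Painlev\'e II kernel \cite{BI,CK}. In this paper we determine the dynamics at such a point.

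For a general potential, no determinantal formula is available for \eqref{DBM} at several times. Such a formula nevertheless holds in the limit. The way to it is suggested by the work of Liechty and Wang \cite{LW}, who wrote the tacnode kernel as an integral transform of the Flaschka--Newell functions. The tacnode process consists of two groups of paths with Airy edges. Accordingly, the orthogonal complement of the range of the Painlev\'e II kernel is generated by two subspaces of Airy type. We shall see that a single Schr\"odinger operator preserves both, and that it governs the limiting dynamics.

\subsection{The critical kernel in the one-matrix model}

Fix $\sigma\in\R$ and put $\Theta(\zeta)=\frac43\zeta^3+\sigma\zeta$. Let $q=q(\sigma)$ be the Hastings--McLeod solution of $q''=\sigma q+2q^3$. The Flaschka--Newell equation \cite{FN}
\begin{equation}\label{Lax}
 \frac{d\psi}{d\zeta}=\begin{pmatrix}-4i\zeta^2-i(\sigma+2q^2)&4\zeta q+2iq'\\ 4\zeta q-2iq'&4i\zeta^2+i(\sigma+2q^2)\end{pmatrix}\psi
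\end{equation}
has entire vector solutions $\psi^{(1)},\psi^{(2)}$ with $\det(\psi^{(1)},\psi^{(2)})=1$ and the following property \cite[Section 4.1]{CK}. If $\Phi=\psi^{(1)}+\psi^{(2)}$, then the matrices
\begin{equation}\label{sectors}
 (\psi^{(1)},\psi^{(2)})\ \text{ for }|\arg(\pm\zeta)|\le\tfrac\pi6,\quad
 (\Phi,\psi^{(2)})\ \text{ for }|\arg\zeta-\tfrac\pi2|\le\tfrac\pi3,\quad
 (\psi^{(1)},\Phi)\ \text{ for }|\arg\zeta+\tfrac\pi2|\le\tfrac\pi3
\end{equation}
are $(I+\bigO(\zeta^{-1}))\operatorname{diag}(e^{-i\Theta},e^{i\Theta})$ as $\zeta\to\infty$. The Painlev\'e II kernel is
\begin{equation}\label{K}
 K(u,v)=\frac{\Phi_2(u)\Phi_1(v)-\Phi_1(u)\Phi_2(v)}{2\pi i(u-v)}.
\end{equation}

Let $K_{V_n}$ be the correlation kernel of \eqref{OPE}, that is, the kernel of the orthogonal projection onto $\{pe^{-nV_n/2}:\deg p<n\}$. We call $x^*$ a \emph{Painlev\'e II point} with parameters $c>0$ and $\sigma$ if
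\begin{equation}\label{static}
 \frac1{(cn)^{1/3}}K_{V_n}\Big(x^*+\frac u{(cn)^{1/3}},\,x^*+\frac v{(cn)^{1/3}}\Big)\to K(u,v)\quad\text{locally uniformly on }\R^2.
\end{equation}

The main examples are as follows. Let $V$ be real analytic with $V(x)/\log(1+x^2)\to+\infty$ as $|x|\to\infty$. Suppose that its equilibrium density satisfies $\psi_V(x^*)=\psi_V'(x^*)=0<\psi_V''(x^*)$ at an interior point of its support, and that $V$ has no other singular point. Let $w$ be the density of the unweighted equilibrium measure of that support. By \cite[Theorem 2.1]{CK} and \cite[Theorem 1.2]{CKV}, \eqref{static} holds for
\begin{equation}\label{CKscaling}
 V_n=V/\tau_n,\qquad n^{2/3}(\tau_n-1)\to\ell\in\R,\qquad c=\frac{\pi\psi_V''(x^*)}8,\qquad\sigma=\frac{\pi\ell\,w(x^*)}{c^{1/3}}.
\end{equation}

\subsection{An inverted quartic oscillator}

Consider on $L^2(\R)$ the operator
\begin{equation}\label{H}
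 H=-\frac{d^2}{du^2}-(4u^2+\sigma)^2\quad\text{on}\quad C_c^\infty(\R)+\operatorname{span}\{\eta_+,\eta_-\},\qquad\eta_\pm(u)=\frac{e^{\pm i\Theta(u)}}{u\pm i}.
\end{equation}
A classical particle in this potential reaches infinity in finite time. The choice of domain means that it then returns from the other end of the line.

\begin{prop}\label{prop:spec}
The operator \eqref{H} is essentially self-adjoint, and its closure $H$ has compact resolvent. There are consecutive eigenvalues $E_-<E_+$ of $H$ such that
\[
 K=\mathbf 1_{(-\infty,E_-]}(H).
\]
The eigenvalues of $H$ in $[E_+,\infty)$ are double. They are the eigenvalues of the operator $4\big(-\frac d{dx}x\frac d{dx}+x(x+\sigma)\big)$ on $L^2(0,\infty)$ with core $C_c^\infty([0,\infty))$.
\end{prop}

In combination with \cite[Theorem 1.8]{LW}, this describes the symmetric tacnode kernel at time zero as well.

\begin{cor}\label{cor:tac}
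Let $\sigma=2^{2/3}\Sigma$ and $(\mathcal Fy)(x)=(2^{1/3}\pi)^{-1/2}\int e^{2^{2/3}ixu}y(u)\,du$. The kernel $\mathcal L^{1,\Sigma}_{\rm tac}(0,x;0,x')$ of \cite{LW} is the kernel of $\mathcal F(I-K)\mathcal F^{-1}$. It is therefore the spectral projection onto $[E_+,\infty)$ of
$\mathcal FH\mathcal F^{-1}=2^{4/3}\big(x^2-(\Sigma-d^2/dx^2)^2\big)$.
\end{cor}

Both statements are proved in Section \ref{sec:spec}.

Let $\{y_k\}$ be a real orthonormal basis with $Hy_k=E_ky_k$. We define the \emph{extended Painlev\'e II kernel} by
\begin{equation}\label{ext}
 \K(s,u;t,v)=\begin{cases}\displaystyle\phantom{-}\sum_{E_k\le E_-}e^{(s-t)E_k}y_k(u)y_k(v),&s\ge t,\\[3ex]
 \displaystyle-\sum_{E_k\ge E_+}e^{(s-t)E_k}y_k(u)y_k(v),&s<t.\end{cases}
\end{equation}
For $s=t$ it equals \eqref{K}. We also put $\Delta(\sigma)=E_+-E_->0$.

\subsection{Main results}

Let $\mathfrak X$ be the space of locally finite configurations $X=\sum_j\delta_{u_j}$ on $\R$ with the vague topology, and write $X(f)=\sum_jf(u_j)$.

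\begin{theo}\label{thm:main}
Let $V_n\in C^4(\R)$ be such that \eqref{OPE} is normalizable. Suppose that $x^*$ is a Painlev\'e II point with parameters $c,\sigma$, and that $V_n^{(4)}$ is bounded on a fixed neighborhood of $x^*$, uniformly in $n$. For the stationary solution of \eqref{DBM} put
\[
 X^n_t=\sum_j\delta_{u_j(t)},\qquad u_j(t)=(cn)^{1/3}\big(x_j(2c^{-2/3}n^{1/3}t)-x^*\big).
\]
Then $X^n$ converges in law in $C([0,\infty),\mathfrak X)$ to a process $(X_t)$ that depends only on $\sigma$. At every finite set of times, this process is determinantal with kernel \eqref{ext}.
\end{theo}

In particular, the theorem applies to all the real analytic potentials described before \eqref{CKscaling}, for every $\ell$ and any number of intervals in the support.

Next we describe the generator of the limit. Let $\mu$ be the determinantal measure on $\mathfrak X$ with kernel $K$. Let $\A$ be the algebra of complex polynomials in the statistics $X(f)$, $f\in C_c^\infty(\R)$.

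\begin{theo}\label{thm:gen}
For every $\sigma\in\R$ there is exactly one self-adjoint operator $L$ on $L^2(\mu)$ whose domain contains $\A$ and which satisfies
\begin{equation}\label{form}
 -\E\big[(LP)\,P'\big]=\E\sum_j\frac{\partial P}{\partial u_j}\frac{\partial P'}{\partial u_j},\qquad P,P'\in\A.
\end{equation}
The process $(X_t)$ is a reversible Markov process with semigroup $e^{tL}$, and its spectral gap equals $\Delta(\sigma)$. Equivalently,
\[
 \Var_\mu(P)\le\frac1{\Delta(\sigma)}\,\E\sum_j\Big|\frac{\partial P}{\partial u_j}\Big|^2,\qquad P\in\A,
\]
and the constant is optimal.
\end{theo}

These two theorems are proved in Section \ref{sec:main}.

To identify the limit we use one solvable model. The Gross--Witten--Wadia model \cite{GW} has the density
\begin{equation}\label{GWW}
 p(\theta)\propto\prod_{j<k}\sin^2\frac{\theta_j-\theta_k}2\prod_je^{-2\gamma\cos\theta_j},\qquad\theta\in(\R/2\pi\Z)^n.
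\end{equation}
The analogue of \eqref{DBM} is the diffusion with generator $\frac1{2n}\sum_j\big(\partial_j^2+(\partial_j\log p)\partial_j\big)$, acting on symmetric functions.

\begin{theo}\label{thm:GWW}
Let $\gamma=\gamma_n>0$ satisfy $(n-2\gamma)\gamma^{-1/3}\to\sigma$. Then the spectral gap of this diffusion is $\big(2^{-11/3}\Delta(\sigma)+o(1)\big)n^{-1/3}$.
\end{theo}

This theorem is proved in Section \ref{sec:spec}.

\subsection{Relation to earlier work}

The closest general result is that of Kawamoto and Osada \cite{KO}. They pass from convergence of correlation functions to convergence of dynamics, assuming among other things uniqueness for the limiting infinite-dimensional equation. We know of no earlier uniqueness theorem for $\mu$, whose density grows quadratically. Huang and Zhang \cite{HZ} and Huang, Xu and Xu \cite{HXX} treat square root edges for all $\beta$. Like them we use the closed evolution of the Stieltjes transform, but our uniqueness proof rests on semi-analytic vectors. Claeys, Kuijlaars, Liechty and Wang \cite{CKLW} add a Gaussian matrix to a matrix with a Painlev\'e II point. That evolution is not stationary, and in it the rescaled local configuration stays frozen before a critical time.

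The half-line operator in Proposition \ref{prop:spec} is the one which Tracy and Widom \cite{TW} found to commute with the Airy kernel. The proposition is an Airy analogue of the discovery of Connes and Moscovici \cite{CM} that links the negative spectrum of an extended prolate operator with the Sonin space. The finite-dimensional invariant subspaces of the Whittaker--Hill operator in Section \ref{sec:spec} are classical \cite{MW}. The conversion of special matrix Langevin equations into free fermions is familiar in physics, see \cite{MP}. Commutator bounds for linear statistics, as in Lemma \ref{lem:conc}, are used in \cite{BD}.

\subsection{Outlook}

Our results concern $\beta=2$ and stationary initial data, and they give no rate of convergence. We do not claim the analogue of Theorem \ref{thm:GWW} for \eqref{DBM}. On the line, the number of particles to the left of $x^*$ is not seen by the local limit, and we expect it to relax more slowly. Higher order singular points remain open, since Section \ref{sec:gen} uses in an essential way that the limiting density is $\bigO(u^2)$.

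\subsection*{Organization of the paper}

Section \ref{sec:spec} treats $H$ and the solvable model. Section \ref{sec:gen} shows that the generators of all the models converge to one essentially self-adjoint operator. Section \ref{sec:main} combines the two. The letter $C$ denotes constants that may change from line to line.

\section{Proofs of Proposition \ref{prop:spec}, Corollary \ref{cor:tac} and Theorem \ref{thm:GWW}}\label{sec:spec}

\subsection{The range of $K$}

Let $\Ha_\pm\subset L^2(\R)$ be the Hardy spaces of the upper and lower half planes. Put
\[
 \W^\pm=e^{\pm i\Theta}\Ha_\pm,\qquad\V=(\W^++\W^-)^\perp=e^{-i\Theta}\Ha_+\cap e^{i\Theta}\Ha_-,
\]
and let $P^\pm$ be the orthogonal projection onto $\W^\pm$. Complex conjugation and the reflection $u\mapsto-u$ each exchange $\W^\pm$ and preserve $\V$.

\begin{lem}\label{lem:range}
$K$ is the kernel of the orthogonal projection onto $\V$, and $\W^+\cap\W^-=\{0\}$. The density $\rho(u)=K(u,u)$ is even and real analytic, and $\rho(u)=4u^2/\pi+\bigO(|u|)$ as $u\to\pm\infty$.
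\end{lem}

\begin{proof}
For large $\zeta$ with $|\arg(\pm\zeta)|\le\pi/6$, $\operatorname{Im}\Theta(\zeta)$ has the sign of $\operatorname{Im}\zeta$. So by \eqref{sectors}, $e^{i\Theta}\Phi$ and $e^{-i\Theta}\psi^{(2)}$ are bounded in the closed upper half plane, while $e^{-i\Theta}\Phi$ and $e^{i\Theta}\psi^{(1)}$ are bounded in the closed lower half plane. It follows that $K(v,\cdot)\in\V$ for every $v$, and thus $K$ annihilates $\V^\perp$.

If $y\in\V$, then $y$ extends to the upper half plane, $y\psi^{(2)}$ has entries in $\Ha_+$, and $y\psi^{(1)}$ has entries in $\Ha_-$. For $\operatorname{Im}v>0$, Cauchy's formula gives
\[
 \int K(v,u)y(u)\,du=\int\frac{\det(\Phi(v),\psi^{(1)}(u)+\psi^{(2)}(u))}{2\pi i(u-v)}y(u)\,du=\det(\Phi(v),\psi^{(2)}(v))\,y(v)=y(v).
\]
Letting $v$ approach the real axis proves the first claim. If $y\in\W^+\cap\W^-$, then $y\Phi_1\in\Ha_+\cap\Ha_-$, so $y=0$. Finally, $\rho$ is even because $\V$ is invariant under reflection. Its asymptotics follow from $\rho=\det(\Phi,\Phi')/(2\pi i)$, \eqref{Lax} and \eqref{sectors}.
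\end{proof}

\subsection{The model on the circle}

Let $\gamma$ be as in Theorem \ref{thm:GWW}. Put $\ep=2\gamma^{-1/3}$, $\theta=\ep u$, and
\[
 \Theta_n(u)=\frac{n\ep u}2-\gamma\sin\ep u,\qquad s(u)=\frac2\ep\sin\frac{\ep u}2.
\]
Then $\Theta_n'=\sigma_n+4s^2$, where $\sigma_n=(n-2\gamma)\gamma^{-1/3}$. In particular $\Theta_n\to\Theta$ locally uniformly in $\mathbb C$. On $L^2(-\pi/\ep,\pi/\ep)$ consider the Whittaker--Hill operator
\[
 H_n=-\frac{d^2}{du^2}-\Theta_n'(u)^2,\qquad y(u+2\pi/\ep)=(-1)^{n-1}y(u).
\]
We extend functions and bounded operators by zero to $L^2(\R)$. We have
\begin{equation}\label{conj}
 H_n(e^{i\Theta_n}r)=-e^{i\Theta_n}(r''+2i\Theta_n'r'+i\Theta_n''r),
\end{equation}
and the same identity holds for $H$ and $\Theta$.

The functions $e_k=e^{i\Theta_n+ik\theta}$, $k\in\Z+\frac12$, form an orthogonal basis and span a core of $H_n$. By \eqref{conj},
\[
 \ep^{-2}H_ne_k=(k^2+nk)e_k-\gamma(k+\tfrac12)e_{k+1}-\gamma(k-\tfrac12)e_{k-1}.
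\]
Positive and negative indices are not coupled. Hence the closed span $\W_n^+$ of $\{e_k\}_{k>0}$ reduces $H_n$, and so does its complex conjugate $\W_n^-$. Let $P_n^\pm$ be the corresponding projections.

With $z=e^{i\theta}$ we have $e^{i\Theta_n}=z^{n/2}e^{\gamma\cos\theta}e^{-\gamma z}$. So $\W_n^\pm$ is the closed span of the functions $e^{\gamma\cos\theta}z^{\pm k}$, $k=\frac{n+1}2,\frac{n+3}2,\dots$. Thus $\W_n^+\cap\W_n^-=\{0\}$, and
\[
 \V_n:=(\W_n^++\W_n^-)^\perp=e^{-\gamma\cos\theta}\operatorname{span}\{z^{-(n-1)/2},\dots,z^{(n-1)/2}\}.
\]
The projection $K_n^\circ$ onto $\V_n$ commutes with $H_n$, and it is the correlation kernel of \eqref{GWW}.

The normalized Slater determinant $\Omega$ of $\V_n$ is proportional to $\prod_{j<k}\sin\frac{\theta_j-\theta_k}2\prod_je^{-\gamma\cos\theta_j}$. It is an eigenfunction of $\mathbf H_n=\sum_jH_n^{(u_j)}$, with eigenvalue $\mathbf E_n=\Tr H_nK_n^\circ$. Let $L_n^\circ=\sum_j\big(\partial_{u_j}^2+(\partial_{u_j}\log p)\partial_{u_j}\big)$. The product rule gives
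\begin{equation}\label{ground}
 (\mathbf H_n-\mathbf E_n)(F\Omega)=-(L_n^\circ F)\,\Omega.
\end{equation}
The map $F\mapsto F\Omega$ is unitary from the symmetric functions in $L^2(p)$ onto the antisymmetric functions in $L^2$. It takes the symmetric trigonometric polynomials onto a core of $\mathbf H_n$. So \eqref{ground} is a unitary equivalence of self-adjoint operators.

Let $E_{n,-}$ be the largest eigenvalue of $H_n$ on $\V_n$, and $E_{n,+}$ the smallest on $\V_n^\perp$. Since $-L_n^\circ\ge0$, we conclude that
\begin{equation}\label{order}
 E_{n,-}\le E_{n,+},\qquad\text{and the spectral gap of }L_n^\circ\text{ is }E_{n,+}-E_{n,-}.
\end{equation}

\subsection{Passage to the limit}

\paragraph{Step 1: Decay of solutions.}
Fix $M$, let $|E|\le M$, and put $k=(\Theta_n'^2+E)^{1/2}$. For $R_0$ large and $R_0\le|u|\le\pi/\ep$ we have, uniformly in $n$,
\[
 k\asymp u^2,\quad k'=\bigO(|u|),\quad k''=\bigO(1),\quad\text{and so}\quad k^{-1/2}(k^{-1/2})''=\bigO(u^{-4}).
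\]
By the Liouville--Green theorem \cite[Chapter 6, Theorem 2.2]{Ol}, the equation $y''+k^2y=0$ has solutions $k^{-1/2}e^{\pm i\int k}(1+\bigO(R_0^{-3}))$ there, with the corresponding estimate for their derivatives. On $[-R_0,R_0]$ the coefficient of the equation is bounded. Hence every solution satisfies
\begin{equation}\label{decay}
 |y(u)|\le C(1+|u|)^{-1}\|y\|_{L^2(-1,1)},\qquad|u|\le\pi/\ep,
\end{equation}
with $C$ independent of $n$. Consequently the normalized eigenfunctions of all the $H_n$ with eigenvalues in $[-M,M]$ form a relatively compact subset of $L^2(\R)$.

\paragraph{Step 2: Self-adjointness.}
The bound \eqref{decay} also holds on $\R$ with $\Theta$ in place of $\Theta_n$. So both ends are of limit circle type for $H$. The minimal operator has deficiency indices $(2,2)$, and all its self-adjoint extensions have compact resolvent \cite{We}.

By \eqref{conj}, $H\eta_\pm\in L^2$. The Wronskian $\eta_-\eta_+'-\eta_-'\eta_+$ tends to $8i$ at both ends of the line. Since the two limits agree, \eqref{H} is symmetric. Since they are nonzero, $\eta_\pm$ are independent modulo the minimal domain. Thus the closure of \eqref{H} is self-adjoint.

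\paragraph{Step 3: Convergence of spectral projections.}
For $y\in C_c^\infty(\R)$ we have $H_ny\to Hy$. To approximate $\eta_+$, take $e^{i\Theta_n}r_n$ with $r_n(u)=1/s(u+i)$, which satisfies the boundary condition of $H_n$. The addition formula for the sine gives $(sr_n)'=s(i)r_n^2$, so
\[
 H_n(e^{i\Theta_n}r_n)=-e^{i\Theta_n}\big(r_n''+2i\sigma_nr_n'+8i\,s(i)\,s\,r_n^2\big).
\]
Since $|s(u+i)|^2\ge1+s(u)^2$, this function and $r_n$ are bounded by $C/(1+|u|)$ on $|u|\le\pi/\ep$. By dominated convergence, $e^{i\Theta_n}r_n\to\eta_+$ and $H_n(e^{i\Theta_n}r_n)\to H\eta_+$ in $L^2$. The function $\eta_-$ is treated by conjugation.

It follows that the resolvents of $H_n$ converge strongly to those of $H$. Therefore
\begin{equation}\label{strong}
 h(H_n)\to h(H)\ \text{ strongly, for every bounded $h$ continuous at the eigenvalues of $H$.}
\end{equation}
Let $J$ be a bounded interval whose endpoints are not eigenvalues of $H$. By Step 1, orthonormal families of eigenfunctions of $H_n$ with eigenvalues in $J$ converge along subsequences, and by \eqref{strong} their limits lie in the range of $\mathbf 1_J(H)$. So the rank of $\mathbf 1_J(H_n)$ is eventually at most that of $\mathbf 1_J(H)$. Together with \eqref{strong} this gives
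\begin{equation}\label{norm}
 \|\mathbf 1_J(H_n)-\mathbf 1_J(H)\|\to0.
\end{equation}

For $y\in C_c^\infty(\R)$, the number $\|P_n^+e^{i\Theta_n}y\|^2=\frac\ep{2\pi}\sum_{k>0}|\hat y(\ep k)|^2$ is a Riemann sum for $\|P^+e^{i\Theta}y\|^2$. Hence $P_n^\pm\to P^\pm$ weakly. As all these operators are projections, the convergence is strong. In particular, $P^\pm$ commute with $H$.

\paragraph{Step 4: The two types of eigenvalues.}
An eigenspace of $H$ has dimension at most two, and it is invariant under $P^\pm$ and conjugation. By Lemma \ref{lem:range}, either it lies in $\V$ (type I), or it has a basis $y\in\W^+$, $\bar y\in\W^-$ (type II). Both types occur, since $\V$ and $\W^+$ are nonzero.

Let $J$ be a small interval around one eigenvalue, and let $\Pi_n=\mathbf 1_J(H_n)$. By Step 3, the projections $P_n^\pm\Pi_n$ converge in norm to $P^\pm\mathbf 1_J(H)$. In type I they therefore vanish for large $n$, and $K_n^\circ\Pi_n=\Pi_n$. In type II both are nonzero and $\Pi_n$ has rank two for large $n$. Since $\W_n^+\cap\W_n^-=\{0\}$, we then have $K_n^\circ\Pi_n=0$.

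By \eqref{order}, every eigenvalue of type I is thus smaller than every eigenvalue of type II. Let $E_-$ be the largest of type I and $E_+$ the smallest of type II. Then $K=\mathbf 1_{(-\infty,E_-]}(H)$. Put $E_*=(E_-+E_+)/2$. Applying \eqref{norm} also between $E_-$ and $E_+$, we obtain
\begin{equation}\label{Fermi}
 E_{n,\pm}\to E_\pm,\qquad K_n^\circ=\mathbf 1_{(-\infty,E_*)}(H_n)\ \text{ for large }n,\qquad K_n^\circ\to K\ \text{ strongly.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:GWW}]
The generator is $(2n\ep^2)^{-1}L_n^\circ$, and $2n\ep^2\sim2^{11/3}n^{1/3}$. Apply \eqref{order} and \eqref{Fermi}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spec}]
It remains to find $H$ on $\W^+$. Let $T=-\frac d{dx}x\frac d{dx}+x(x+\sigma)$. It is of limit point type at $\infty$ and of limit circle type at $0$. Hence it is essentially self-adjoint on $C_c^\infty([0,\infty))$, which adds one dimension to the minimal domain.

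The map $h\mapsto e^{i\Theta(u)}\int_0^\infty e^{2ixu}h(x)\,dx$ is a multiple of a unitary operator onto $\W^+$. For $h\in C_c^\infty([0,\infty))$ the image is $\frac i2h(0)\eta_++e^{i\Theta}r$, with $r^{(j)}=\bigO(|u|^{-2-j})$. Cutting off $r$ and using \eqref{conj}, we see that this lies in the domain of $H$. Also by \eqref{conj}, $He^{i\Theta+2ixu}=4T_xe^{i\Theta+2ixu}$. Integration by parts in $x$ produces no boundary term, so $H|_{\W^+}$ is unitarily equivalent to $4T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tac}]
By \eqref{sectors}, the two pieces of the contour in \cite[Theorem 1.8]{LW} can be moved to $\Gamma_1=\R-i\delta$ and $\Gamma_2=\R+i\delta$. With both lines oriented to the right, that theorem states that
\[
 \mathcal L^{1,\Sigma}_{\rm tac}(0,x;0,x')=\frac1{2^{1/3}\pi}\sum_{a,b=1}^2\int_{\Gamma_a}du\int_{\Gamma_b}dv\,e^{2^{2/3}i(xu-x'v)}\frac{\det(\psi^{(a)}(u),\psi^{(b)}(v))}{2\pi i(u-v)}.
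\]
Integrate against test functions of $x$ and $x'$, and let $\delta\to0$. By the Plemelj formula, each of the two terms with $a\ne b$ contributes half a delta function at $u=v$. The principal values of the four terms add up to $-K(u,v)$.
\end{proof}

\subsection{Convergence of the multi-time kernel}

\begin{lem}\label{lem:trace}
We have $K_n^\circ(u,v)\to K(u,v)$ locally uniformly. Let $\chi\in C_c^\infty(\R)$, and let $h(E)$ be either $e^{\tau E}\mathbf 1_{E<E_*}$ with $\tau\ge0$ or $e^{-\tau E}\mathbf 1_{E>E_*}$ with $\tau>0$. Then $\chi h(H_n)\to\chi h(H)$ in trace norm.
\end{lem}

\begin{proof}
A function $y\in\V_n$ is entire, and $e^{\pm i\Theta_n}y$ contains only the frequencies $\pm\ep k$ with $k>0$. By the Cauchy--Schwarz inequality,
\[
 |y(\zeta)|\le|e^{\mp i\Theta_n(\zeta)}|\,(4\pi|\operatorname{Im}\zeta|)^{-1/2}\|y\|,\qquad\pm\operatorname{Im}\zeta>0.
\]
Averaging over discs gives $|y|\le C\|y\|$ on compact subsets of $\mathbb C$, uniformly in $n$. So the kernels $K_n^\circ$ form a normal family, and the first claim follows from \eqref{Fermi}.

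The same bound shows that, for $h$ of the first kind, $h(H_n)$ maps $L^2$ into the Sobolev space $W^{2,2}_{\rm loc}$ with bounds uniform in $n$. For $h$ of the second kind this holds because $Eh(E)$ is bounded and $y''=-\Theta_n'^2y-H_ny$.

Let $A$ be the Dirichlet Laplacian on a bounded open interval containing $\operatorname{supp}\chi$. The operators $(A\chi h(H_n))^*$ are uniformly bounded. By \eqref{strong} they converge on the domain of $A$, and hence strongly. Since $A^{-1}$ is trace class, $(\chi h(H_n))^*=(A\chi h(H_n))^*A^{-1}$ converges in trace norm.
\end{proof}

The Sobolev bounds pass to $h(H)$. Applied to $h^{1/2}$, they show that the series \eqref{ext} converge locally uniformly in $u,v$.

\section{The limiting generator}\label{sec:gen}

We treat the line and the circle together. A sequence $X^n$ of stationary reversible Markov processes with continuous paths in $\mathfrak X$ is called \emph{admissible} if the following conditions hold.
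\begin{itemize}
\item[(A1)] The invariant law $\mu_n$ has density $p_n\propto\prod_{j<k}(u_j-u_k)^2\prod_je^{-U_n(u_j)}$ on $\R^n$, and its kernel $K_n$ tends to $K$ locally uniformly.
\item[(A2)] $U_n\in C^4(\R)$, and $U_n^{(4)}\to0$ locally uniformly.
\item[(A3)] The domain of the generator $L_n$ in $L^2(\mu_n)$ contains $\A$, and for $P\in\A$ we have $L_nP=p_n^{-1}\sum_j\partial_j(a_n(u_j)p_n\partial_jP)$, where $a_n>0$ and $a_n\to1$ in $C^\infty_{\rm loc}$.
\end{itemize}

The processes in Theorem \ref{thm:main} are admissible, with $a_n=1$ and $U_n^{(4)}=\bigO(n^{-1/3})$. The stationary process generated by $L_n^\circ$ is admissible in the coordinate $w=(2/\ep)\tan(\ep u/2)$. Indeed, with $b=\ep^2w^2/4$ we then have
\[
 a_n=(1+b)^2,\qquad U_n=n\log(1+b)+2\gamma\,\frac{1-b}{1+b},\qquad U_n^{(4)}=\bigO(n\ep^4)\to0,
\]
and (A1) follows from Lemma \ref{lem:trace}.

For $F_n\in L^2(\mu_n)$ and $F\in L^2(\mu)$ we write $F_n\rightsquigarrow F$ if $\|F_n-P\|_{L^2(\mu_n)}\to\|F-P\|_{L^2(\mu)}$ for all $P\in\A$. By (A1), the moments of elements of $\A$ converge. Moreover $\A$ is dense in $L^2(\mu)$, because each $X(f)$ has exponential moments. So $F_n\rightsquigarrow F$ if and only if, for every $\delta>0$, some $P\in\A$ satisfies $\|F-P\|<\delta$ and $\limsup\|F_n-P\|<\delta$. This convergence respects linear combinations and inner products.

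\begin{prop}\label{prop:gen}
There is a unique operator $L:\A\to L^2(\mu)$ satisfying \eqref{form}. It is essentially self-adjoint. For every admissible sequence and every $P\in\A$ we have $L_nP\rightsquigarrow LP$.
\end{prop}

Fix an admissible sequence, and put $\rho_n(u)=K_n(u,u)$. The proof has four steps. We first bound linear statistics on all scales. We then compute the limit of $L_n$. Next we extend the resulting formula to test functions that are smooth at infinity. Finally we estimate the powers of $L$ on rational test functions.

\subsection{Step 1: Linear and quadratic statistics}

Identify $\T=\R\cup\{\infty\}$ with the unit circle by $z=(u-i)/(u+i)$. For $f=\sum_k\hat f_kz^k\in C^2(\T)$ put
\[
 [f]=\sum_k|k|^{1/2}|\hat f_k|\le C\|f\|_{C^2(\T)},\qquad S_n(f)=X(f)-\int f\rho_n.
\]

\begin{lem}\label{lem:conc}
There is an absolute constant $C_0$ such that $\|S_n(f)\|_{L^p(\mu_n)}\le C_0\sqrt p\,[f(R\,\cdot)]$ for all $p\ge2$ and $R>0$.
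\end{lem}

\begin{proof}
The argument applies to every weight, so by dilation we may take $R=1$. We may also take $f$ real. Let $k>0$. The ranges of $K_n$ and $z^kK_nz^{-k}$ both contain all functions $(u-i)^kr(u)e^{-U_n/2}$ with $\deg r<n-k$. So the difference of these two projections is a difference of two projections of rank at most $k$. Hence $\|[z^{\pm k},K_n]\|_{\rm HS}^2\le2k$, and
\[
 \Var X(f)=\tfrac12\|[f,K_n]\|_{\rm HS}^2\le[f]^2.
\]
Applied to the weight $e^{-U_n+\lambda f}$, this bounds the second derivative of $\log\E e^{\lambda S_n(f)}$ in $\lambda$. Thus $\E e^{\lambda S_n(f)}\le e^{\lambda^2[f]^2/2}$, and the moment bounds follow.
\end{proof}

Fix an even smooth function $0\le\chi_1\le1$, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. For $R\ge1$ put $\chi_R=\chi_1(\cdot/R)$ and $f_R=\chi_R\,(f-f(\infty))$. Then
\begin{equation}\label{tail}
 f-f(\infty)-f_R=R^{-1}h_R(\cdot/R).
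\end{equation}
In the coordinate $1/u$ one sees that $h_R$ is bounded in $C^m(\T)$, uniformly in $R$, whenever $f\in C^m(\T)$ and $m\ge2$. Since $S_n(1)=0$, Lemma \ref{lem:conc} gives $\|S_n(f)-S_n(f_R)\|_p=\bigO(1/R)$ uniformly in $n$. Hence
\[
 S(f):=\lim_{R\to\infty}\Big(X(f_R)-\int f_R\,\rho\Big)
\]
exists in every $L^p(\mu)$. The variables $S_n(f)$, $f\in C^2(\T)$, converge to $S(f)$ jointly in law and with all moments, and $S$ satisfies the bound of Lemma \ref{lem:conc}.

For $g\in C^\infty(\T)$, the difference quotient
\[
 Dg(u,v)=\frac{g(u)-g(v)}{u-v}=\frac{g(u)-g(v)}{z(u)-z(v)}\cdot\frac{2i}{(u+i)(v+i)}
\]
is smooth on $\T^2$. Let $d_{ab}$ be its Fourier coefficients, and put
\[
 Q_n(g)=\iint Dg\;d(X-\rho_n)\,d(X-\rho_n)=\sum_{a,b}d_{ab}S_n(z^a)S_n(z^b),\qquad Q(g)=\sum_{a,b}d_{ab}S(z^a)S(z^b).
\]
These series converge in every $L^p$, uniformly in $n$. So if $g_n\to g$ in $C^\infty(\T)$, then $Q_n(g_n)$ converges to $Q(g)$ in law and with all moments, jointly with the linear statistics. Dilating $Q_n$ and passing to the limit, we also get
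\begin{equation}\label{Qscale}
 \|Q(g(\cdot/R))\|_p\le C_p/R\qquad\text{for $g$ in a bounded subset of }C^\infty(\T).
\end{equation}

\subsection{Step 2: The limit of $L_n$}

For $f\in C_c^\infty(\R)$, condition (A3) gives $L_nX(f)=B_n(a_nf')$, where
\[
 B_n(g)=\sum_{j,k}Dg(u_j,u_k)-\sum_jg(u_j)U_n'(u_j).
\]
Integration by parts shows that $\E B_n(g)=0$ for every $g\in C_c^\infty(\R)$.

Suppose that $\operatorname{supp}g\subset I=[-R,R]$, and write $\chi=\chi_R$. Define the mean exterior field
\[
 m_n(u)=2\int\frac{1-\chi(v)}{u-v}\rho_n(v)\,dv-U_n'(u),\qquad u\in I.
\]
Substitute $X=\rho_n+(X-\rho_n)$ in $B_n$. The centered part and the mean of the resulting identity are
\begin{gather}
 B_n(g)=Q_n(g)-\E Q_n(g)+S_n(\Lambda_ng),\qquad\Lambda_ng=2\int Dg(\cdot,v)\chi(v)\rho_n(v)\,dv+gm_n,\label{B}\\
 \int gm_n\rho_n=-\E Q_n(g)-\iint Dg(u,v)\,(\chi\rho_n)(u)\,(\chi\rho_n)(v)\,du\,dv.\label{loop}
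\end{gather}
Each of the two terms of $m_n$ may diverge. The next lemma shows that their difference converges.

\begin{lem}\label{lem:field}
There is a polynomial $\kappa$ of degree at most two, independent of $R$, such that $m_n\to m^0+\kappa$ in $C^2(I)$, where
\[
 m^0(u)=2\int\Big(\frac{(1-\chi(v))\,u}{u^2-v^2}+\frac u{1+v^2}\Big)\rho(v)\,dv.
\]
\end{lem}

\begin{proof}
The right side of \eqref{loop} converges for each $g$. By (A2),
\[
 m_n'''=-t_n+o(1),\qquad t_n(u)=12\int\frac{1-\chi(v)}{(u-v)^4}\rho_n(v)\,dv,\qquad0\le\sup_It_n\le C\inf_It_n.
\]
Suppose that $M_n=\|m_n\|_{C^3(I)}\to\infty$ along a subsequence. Along a further subsequence, $m_n/M_n$ converges in $C^2(I)$. The limit is zero by \eqref{loop}, since $\rho>0$ almost everywhere. Then $\int_Im_n'''/M_n\to0$, so $\sup_It_n/M_n\to0$, and $m_n/M_n\to0$ in $C^3(I)$. This is a contradiction. Thus $m_n$ is bounded in $C^3(I)$. By \eqref{loop} it has only one limit point $m$ in $C^2(I)$.

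Since $t_n$ is bounded, the measures $(1+v^2)^{-2}\rho_n\,dv$ have bounded mass. Along a subsequence they converge on $\T$ to $(1+v^2)^{-2}\rho\,dv+\alpha\delta_\infty$ for some $\alpha\ge0$. Hence $m'''=(m^0)'''-12\alpha$, and $\kappa=m-m^0$ is a polynomial of degree at most three. A change of $\chi$ changes $m$ and $m^0$ by the same function, so $\kappa$ does not depend on $R$.

To exclude a cubic term, take $g=g_1(\cdot/R)$ in the limit of \eqref{loop}, with $g_1\ge0$ nonzero and supported in $(0,1)$. By \eqref{Qscale} and $\rho\le C(1+u^2)$, the right side is $\bigO(R^5)$. Splitting the integral for $m^0$ at $|v|=3R$ gives $m^0=\bigO(R^2)$ on $I$. Therefore $\int g\kappa\rho=\bigO(R^5)$. But $\int g\,u^3\rho\asymp R^6$ by Lemma \ref{lem:range}, so $\deg\kappa\le2$.
\end{proof}

Let $\mathcal G=\{g:(1+u^2)g\in C^\infty(\T)\}$, with the topology inherited from $C^\infty(\T)$. This space contains $f'$ for every $f\in C^\infty(\T)$. For $g\in\mathcal G$ define
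\begin{equation}\label{Lambda}
 \Lambda g(u)=\int\Xi_g(u,v)\rho(v)\,dv+\kappa(u)g(u),\qquad\Xi_g(u,v)=Dg(u,v)+Dg(u,-v)+\frac{2ug(u)}{1+v^2}.
\end{equation}
The function $\Xi_g$ is smooth on $\T^2$. Expanding at $v=\infty$, we find $\Xi_g=\bigO(v^{-4})$ for each real $u$. So $g\mapsto(1+v^2)^2\Xi_g$ is a continuous map from $\mathcal G$ to $C^\infty(\T^2)$, and $\Lambda g\in C^\infty(\T)$. For $f,\tilde f\in C^\infty(\T)$ put
\[
 b(f)=Q(f')-\E Q(f')+S(\Lambda f'),\qquad\Gamma(f,\tilde f)=S(f'\tilde f')+\int f'\tilde f'\rho.
\]

If $f\in C_c^\infty(\R)$, then $\Lambda_n(a_nf')\to\Lambda f'$ in $C^2(\T)$, by Lemma \ref{lem:field} and the evenness of $\rho$. By \eqref{B} and Step 1, $L_nX(f)$ converges to $b(f)$ with all moments, jointly with the linear statistics. Write $P\in\A$ as $P=\mathsf p(S(f_1),\dots,S(f_r))$ with $\mathsf p$ a polynomial. The chain rule now gives $L_nP\rightsquigarrow LP$, where
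\begin{equation}\label{L}
 LP=\sum_j(\partial_j\mathsf p)\,b(f_j)+\sum_{j,k}(\partial_j\partial_k\mathsf p)\,\Gamma(f_j,f_k).
\end{equation}
Passing to the limit in the Dirichlet form of $L_n$ proves \eqref{form}. Since $\A$ is dense, \eqref{form} determines $L$. So $L$ is well defined, symmetric, nonpositive, and independent of the admissible sequence.

\subsection{Step 3: Test functions that are smooth at infinity}

\begin{lem}\label{lem:closure}
If $f_1,\dots,f_r\in C^\infty(\T)$, then $\mathsf p(S(f_1),\dots,S(f_r))$ lies in the domain of the closure $\bar L$, and $\bar L$ acts on it by \eqref{L}.
\end{lem}

\begin{proof}
By \eqref{tail} and Lemma \ref{lem:conc}, $S(f_R)\to S(f)$ and $\Gamma(f_R,\tilde f_R)\to\Gamma(f,\tilde f)$ in every $L^p$. The graph of $\bar L$ is weakly closed. It therefore suffices to show that $b(f)-b(f_R)$ is bounded in every $L^p$ and tends weakly to zero.

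By \eqref{tail}, $f'-f_R'=R^{-2}g_R(\cdot/R)$ with $g_R=h_R'$ bounded in $\mathcal G$. By \eqref{Qscale},
\[
 b(f)-b(f_R)=S(\omega_R)+\bigO_{L^p}(R^{-3}),\qquad\omega_R=\Lambda(f'-f_R').
\]
Changing variables in \eqref{Lambda} gives
\[
 \omega_R(Rx)=\int\Big[\Xi_{g_R}(x,y)+2xg_R(x)\Big(\frac1{R^{-2}+y^2}-\frac1{1+y^2}\Big)\Big]\frac{\rho(Ry)}{R^2}\,dy+\frac{\kappa(Rx)}{R^2}g_R(x).
\]
Here $R^{-2}\rho(Ry)\le C(R^{-2}+y^2)$ and $\deg\kappa\le2$. So $\omega_R(R\,\cdot)$ is bounded in $C^2(\T)$. It follows that $S(\omega_R)$ is bounded in every $L^p$, and that $\omega_R-\omega_R(0)\to0$ pointwise and boundedly on $\R$.

To prove weak convergence, take a real $h\in C_c^\infty(\R)$ such that $\varphi=e^h-1$ satisfies $|\varphi|<1$. The variables $e^{X(h)}$ span a dense subspace of $L^2(\mu)$, since their derivatives at $h=0$ span $\A$. For compactly supported $\omega$, differentiate $\E e^{X(h+\lambda\omega)}=\det(I+(e^{h+\lambda\omega}-1)K)$ at $\lambda=0$. This gives
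\begin{equation}\label{cov}
 \E\big[e^{X(h)}S(\omega)\big]=\E\big[e^{X(h)}\big]\Tr(\omega Y),\qquad Y=(I+K\varphi K)^{-1}K\varphi(I-K).
\end{equation}
The operator $Y$ is trace class by Lemma \ref{lem:trace}, and $\Tr Y=0$ because $Y=KY(I-K)$. So \eqref{cov} extends to all $\omega\in C^2(\T)$, and $\Tr(\omega_RY)=\Tr\big((\omega_R-\omega_R(0))Y\big)\to0$.
\end{proof}

\subsection{Step 4: Essential self-adjointness}

We use the theorem of Nussbaum and Masson--McClary in the form of \cite{Si}. A semibounded symmetric operator $L$ is essentially self-adjoint if there is a total set of vectors $F$, lying in the domains of all its powers, such that $\|L^NF\|\le C_F^N(2N)!$ for all $N\ge1$.

For $k\ge1$ put $\phi_{\pm k}(u)=(u\mp i)^{-k}$ and $\xi_{\pm k}=S(\phi_{\pm k})$, and let $\phi_0=1$. Since $\phi_1=(z^{-1}-1)/(2i)$, we have $[\phi_k]\le|k|^{1/2}$, and hence
\begin{equation}\label{xi}
 \|\xi_k\|_p\le C_0\sqrt{p|k|}.
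\end{equation}
The functions $\phi_k$ span the trigonometric polynomials. So the algebra $\mathcal B$ of polynomials in the $\xi_k$ is dense in $L^2(\mu)$. By Lemma \ref{lem:closure} it lies in the domain of $\bar L$.

We compute the action of $\bar L$ on $\mathcal B$. For $m\ge2$,
\[
 D\phi_m(u,v)=-\sum_{a=1}^m\phi_a(u)\phi_{m+1-a}(v),\qquad u\phi_m=\phi_{m-1}+i\phi_m.
\]
Substitution in \eqref{Lambda} gives $\Lambda\phi_m=\sum_{a=0}^mc_{m-a}\phi_a$, with constants $c_j$ independent of $m$. They are bounded, because $c_j=-2\int\phi_{j+1}\rho$ for $j\ge3$. Since $\phi_k'=-k\phi_{k+1}$, we obtain for $k\ge1$
\begin{equation}\label{bk}
 b(\phi_k)=k\sum_{a=1}^{k+1}\big(\xi_a\xi_{k+2-a}-\E[\xi_a\xi_{k+2-a}]-c_{k+1-a}\,\xi_a\big),
\end{equation}
and $b(\phi_{-k})$ is the complex conjugate.

For $a,b\ge1$ we have $\phi_a\phi_{-b}=(\phi_a\phi_{1-b}-\phi_{a-1}\phi_{-b})/(2i)$. By induction, for all nonzero $k,l$, the product $\phi_k'\phi_l'$ is $|kl|$ times a combination of the $\phi_j$ with $|j|\le|k|+|l|+2$, whose coefficients have absolute sum at most one. Also $|\phi_k'\phi_l'|\le|kl|(1+u^2)^{-2}$. Thus
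\begin{equation}\label{Gkl}
 \Gamma(\phi_k,\phi_l)=|kl|\Big(\alpha_0+\sum_{1\le|j|\le|k|+|l|+2}\alpha_j\xi_j\Big),\qquad\sum_j|\alpha_j|\le C.
\end{equation}

Regard the $\xi_k$ as formal variables of degree $|k|$. Formulas \eqref{L}, \eqref{bk} and \eqref{Gkl} define an operator on formal polynomials which represents $\bar L$ and raises the degree by at most two. Fix $N\ge1$ and define the weights
\[
 w_k=A^{|k|}\sqrt{N/|k|},
\]
where $A\ge2$ is an absolute constant with $A^k\ge\sqrt6\,C_0k$ for all $k\ge1$. The weights exceed one and increase with $|k|$. Give a monomial the product of the weights of its factors. Let $|P|_N$ be the corresponding weighted $\ell^1$ norm of the coefficients of $P$. This norm is submultiplicative.

A monomial of degree at most $3N$ has $r\le3N$ factors. By H\"older's inequality and \eqref{xi} with $p=2r$,
\begin{equation}\label{dom}
 \|P\|_{L^2(\mu)}\le|P|_N\qquad\text{if }\deg P\le3N.
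\end{equation}
For $1\le k,l\le3N$ we have
\[
 \sum_{a=1}^{k+1}\frac{w_aw_{k+2-a}}{w_k}=A^2\sqrt{Nk}\sum_{a=1}^{k+1}\frac1{\sqrt{a(k+2-a)}}\le CN,\qquad
 \frac{w_{k+l+2}}{w_kw_l}=A^2\sqrt{\frac{kl}{N(k+l+2)}}\le C.
\]
The linear terms of \eqref{bk} have norm at most $Ck^2w_k$. By \eqref{xi}, the constant term is at most $Ck^3\le Cw_k$. So for $|k|,|l|\le3N$, with $C$ independent of $N$,
\[
 |b(\phi_k)|_N\le CN|k|\,w_k,\qquad|\Gamma(\phi_k,\phi_l)|_N\le C|kl|\,w_kw_l.
\]
By \eqref{L}, a monomial $P$ of degree $d\le3N$ therefore satisfies
\[
 |\bar LP|_N\le C(Nd+d^2)|P|_N\le CN^2|P|_N.
\]

Now let $P$ be a fixed monomial of degree $d$, and let $N\ge d$. All of $P,\bar LP,\dots,\bar L^NP$ have degree at most $3N$. Iterating the last bound and using \eqref{dom}, we find
\[
 \|\bar L^NP\|_{L^2(\mu)}\le(CN^2)^NA^dN^{d/2}\le C_P^N\,(2N)!.
\]
Hence $\bar L$ is essentially self-adjoint on $\mathcal B$. Being closed and symmetric, it is self-adjoint. This proves Proposition \ref{prop:gen}. \qed

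\section{Proofs of Theorems \ref{thm:main} and \ref{thm:gen}}\label{sec:main}

From now on $L$ denotes the self-adjoint closure.

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{All admissible sequences have the same limit.}
We follow the Trotter--Kurtz argument \cite{Ku}. Let $F_n\rightsquigarrow F$ and $\delta>0$. By Proposition \ref{prop:gen} there is $P\in\A$ with $\|F-(1-L)P\|<\delta$. Then $\|(1-L)^{-1}F-P\|<\delta$, and
\[
 \limsup_n\|(1-L_n)^{-1}F_n-P\|\le\lim_n\|F_n-(1-L_n)P\|<\delta.
\]
Thus $(1-L_n)^{-1}F_n\rightsquigarrow(1-L)^{-1}F$. The function $e^{-t\lambda}$ is a uniform limit on $[0,\infty)$ of polynomials in $(1+\lambda)^{-1}$, so $e^{tL_n}F_n\rightsquigarrow e^{tL}F$.

Let $G_j=e^{-X(f_j)}$ with $0\le f_j\in C_c^\infty(\R)$. Multiplication by $G_j$ preserves $\rightsquigarrow$, by the joint convergence of linear statistics. So for $t_1<\dots<t_r$,
\begin{equation}\label{fdd}
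 \lim_{n\to\infty}\E\prod_jG_j(X^n_{t_j})=\int G_1\,e^{(t_2-t_1)L}\big(G_2\cdots e^{(t_r-t_{r-1})L}G_r\big)\,d\mu.
\end{equation}

For real $f\in C_c^\infty(\R)$, the continuous semimartingale $X^n_t(f)$ has drift $B_n(a_nf')$, and its quadratic variation has density $2X^n_t(a_nf'^2)$. Both are bounded in $L^4(\mu_n)$ uniformly in $n$. By stationarity and the Burkholder--Davis--Gundy inequality,
\[
 \E|X^n_t(f)-X^n_s(f)|^4\le C_f|t-s|^2,\qquad|t-s|\le1.
\]
So each $X^n(f)$ is tight in $C([0,\infty))$, and this implies tightness of $X^n$ in $C([0,\infty),\mathfrak X)$ \cite[Chapter 16]{Ka}. By \eqref{fdd}, every admissible sequence converges to the same process, namely the stationary Markov process with semigroup $e^{tL}$.

\paragraph{Identification of the limit.}
We evaluate \eqref{fdd} on the model on the circle. By \eqref{ground}, the joint density of its configurations $\mathbf u^1,\dots,\mathbf u^r$ at the times $t_1,\dots,t_r$ is proportional to
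\[
 \Omega(\mathbf u^1)\prod_{j=1}^{r-1}\det\Big(e^{-(t_{j+1}-t_j)H_n}(u^j_a,u^{j+1}_b)\Big)_{a,b=1}^n\;\Omega(\mathbf u^r).
\]
Recall that $\Omega$ is the Slater determinant of an invariant subspace of $H_n$. By the Eynard--Mehta theorem \cite{EM}, this measure is determinantal, and its kernel $\K_n$ has the blocks
\[
 (\K_n)_{jk}=K_n^\circ e^{(t_j-t_k)H_n}-\mathbf 1_{j<k}\,e^{(t_j-t_k)H_n}.
\]
So the expectation in \eqref{fdd} is $\det(I+\varphi_n\K_n)$, where $\varphi_n(t_j,u)=e^{-f_j(w(u))}-1$. The functions $\varphi_n$ are supported in a common compact set and tend uniformly to $\varphi(t_j,u)=e^{-f_j(u)}-1$. By \eqref{Fermi} and Lemma \ref{lem:trace}, $\varphi_n\K_n\to\varphi\K$ in trace norm. Thus
\begin{equation}\label{Fred}
 \E\prod_je^{-X_{t_j}(f_j)}=\det(I+\varphi\K),
\end{equation}
and the limit is determinantal with kernel \eqref{ext}. \qed

\subsection{Proof of Theorem \ref{thm:gen}}

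Existence and uniqueness of $L$ follow from Proposition \ref{prop:gen}, and the Markov property was just proved. It remains to compute the gap. Write $\Delta=\Delta(\sigma)$.

Take the two times $0$ and $t\ge1$ in \eqref{Fred}. After conjugation by a constant diagonal matrix, the off-diagonal blocks of $\varphi\K$ are
\[
 -\varphi(0,\cdot)(I-K)e^{-t(H-E_*)}\qquad\text{and}\qquad\varphi(t,\cdot)Ke^{t(H-E_*)}.
\]
By Lemma \ref{lem:trace} and Proposition \ref{prop:spec}, each has trace norm $\bigO(e^{-t\Delta/2})$. If both are multiplied by a parameter, the determinant is an even entire function of that parameter. Hence
\[
 \E[G_1\,e^{tL}G_2]-\E G_1\,\E G_2=\bigO(e^{-t\Delta}).
\]
So for every linear combination $F$ of such exponentials, the spectral measure of $F-\E F$ with respect to $-L$ is supported in $[\Delta,\infty)$. These $F$ are dense, so the gap is at least $\Delta$.

Conversely, for real $f\in C_c^\infty(\R)$, the two-point function of \eqref{ext} gives
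\[
 \E\big[S(f)\,e^{tL}S(f)\big]=\sum_{E_j\le E_-}\ \sum_{E_k\ge E_+}e^{-t(E_k-E_j)}\Big(\int fy_jy_k\Big)^2.
\]
Choose $j,k$ with $E_j=E_-$ and $E_k=E_+$. The product $y_jy_k$ is real analytic and not identically zero, so $\int fy_jy_k\ne0$ for some $f$. Therefore $\Delta$ is an eigenvalue of $-L$, and the gap equals $\Delta$. Since $\A$ is a core, \eqref{form} turns this into the stated Poincar\'e inequality with its optimal constant. \qed

\end{document}
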